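# Rényi Formulas for No-Signalling Assisted Zero-Error Simulation with Symmetric Classical-Quantum Sources or Pure-State Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under quantum no-signalling assistance, Duan and Winter determined the zero-error capacity of a classical-quantum (cq) channel and the exact simulation cost of a quantum channel. The two differ already for a channel with two pure output states, so it can be wasteful to convert one noisy channel into another by way of noiseless bits. We ask for the rate of direct conversion, with zero error and using only the Kraus operator space of the source.

If the source is a symmetric cq-graph and the target is any non-constant quantum channel, the rate is the infimum of the ratio of their sandwiched Rényi capacities over the orders in $[1/2,\infty]$. If the target is a pure-state cq-channel, we find the rate for every source. That formula is single-letter for cq sources, where mixtures of orders are needed, and regularized in general. As consequences we obtain zero-error interpretations of the minimum Holevo capacity of a cq-graph and of the Rényi–Lovász numbers of a vertex-transitive graph.

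## I. Introduction

How many uses of one channel does it take to reproduce another exactly? If small errors are allowed and entanglement is free, the answer is the ratio of two capacities [1], and it is attained by distilling noiseless bits from the first channel and spending them on the second. Cubitt, Leung, Matthews and Winter [2] found the same reversibility at zero error for classical bipartite graphs assisted by no-signalling correlations.

Duan and Winter [3] showed that reversibility fails for quantum outputs. For a cq-graph $K$, the zero-error capacity is $\log\mathsf A(K)$ and the simulation cost is $\log\Sigma(K)$, where $\mathsf A$ and $\Sigma$ are the semidefinite packing and covering numbers. Between them lies the minimum Holevo capacity:
$$\log \mathsf A(K)\le C_{\min E}(K)\le\log\Sigma(K).\tag{1}$$
Both inequalities are strict for two distinct non-orthogonal pure states. In the two problems solved in [3], one of the channels is noiseless. We ask what happens when neither is.

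Several related results are known.

- Duan and Wang [4] showed that one borrowed noiseless bit lets a cq-channel attain $\mathsf A(K)$ in a single use.
- Li and Li [5] bounded the gap in (1).
- For classical channels, Rényi capacities are monotone under no-signalling simulation [6, 7], and conversion with errors is studied in [6, 8].
- Following Dalai [9], Mghirbi and Douglas [10] placed the three quantities in (1), minimized over a confusability graph, in a single Rényi family.
- Ratios of Rényi divergences govern the exact conversion of a classical pair of distributions into other pairs [11, 12].

These works do not construct exact simulations of a noisy quantum channel by another at an optimal rate. That construction is our main contribution.

We now give an overview of the results. All spaces are finite-dimensional and $\log$ is binary. Let $K<\mathcal L(A\to B)$ be a non-commutative bipartite graph, that is, the span $K(\mathcal N)$ of the Kraus operators of some channel. Let $\mathcal M$ be a non-constant channel from $A'$ to $B'$.

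The rate $R(K\to\mathcal M)$ is the supremum of the $r$ with the following property: for all large $n$, a single no-signalling correlation turns $\mathcal N^{\otimes n}$ into exactly $\mathcal M^{\otimes\lfloor rn\rfloor}$, for every $\mathcal N$ with $K(\mathcal N)<K$. For a pure-state channel $x\mapsto|\psi_x\rangle$, this is simply the exact simulation rate of that channel.

For $s\in[-1,1]$, let $D_s$ be the sandwiched Rényi divergence of order $\alpha=1/(1+s)\in[1/2,\infty]$:
$$D_s(\rho\|\sigma)=-\tfrac1s\log\|\sigma^{s/2}\rho\sigma^{s/2}\|_\alpha .$$
Expressions at $s=0$ are defined by their limits. The target is described by its Rényi capacities
$$I_s(\mathcal M)=\inf_\gamma\max_\phi D_s\big((\mathrm{id}\otimes\mathcal M)\phi\,\|\,\phi_{R'}\otimes\gamma\big),\tag{2}$$
where $\phi$ is a pure state on $R'A'$ and $\gamma$ is a state on $B'$. In particular, $I_{-1}(\mathcal M)=\log\Sigma(\mathcal M)$ is the simulation cost of [3, Theorem 2].

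For a projection $P\neq0$ and $\sigma>0$ put, as in [10],
$$Z_s(P,\sigma)=\operatorname{Tr}(P\sigma^sP)^{1/s},$$
with the power taken on the range of $P$. Given a state $S$ on $A$, let $|\phi_S\rangle_{RA}$ be a minimal purification, and write $S$ also for its marginal on $R$. Let $P_S$ project onto $(1\otimes K)|\phi_S\rangle$. The source is described by
$$J_s(K,S)=-\log\sup_\sigma Z_s(P_S,S\otimes\sigma),$$
where $\sigma$ ranges over positive definite states on $B$.

A cq-graph is a family of support projections $(P_x)_{x\in X}$. For a distribution $\tau$ on $X$ and a probability measure $\mu$ on $[-1,1]$, define
$$I_s(K,\tau)=\inf_\sigma\sum_x\tau_x\log\frac1{Z_s(P_x,\sigma)},$$
$$I_s(K)=\max_\tau I_s(K,\tau),\qquad F_\mu(K)=\max_\tau\int I_s(K,\tau)\,d\mu(s).$$
The three terms of (1) are $I_1(K)$, $I_0(K)$ and $I_{-1}(K)$. We identify a pure-state channel with its cq-graph.

Call a cq-graph *balanced* if one $\tau$ maximizes $I_s(K,\tau)$ for all $s$. By concavity in $\tau$, this holds if it is *symmetric*, meaning that a group of unitaries permutes the $P_x$ transitively.

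**Theorem 1.** *For a balanced cq-graph $K$ and any non-constant quantum channel $\mathcal M$,*
$$R(K\to\mathcal M)=\inf_{-1\le s\le1}\frac{I_s(K)}{I_s(\mathcal M)}.$$

For pure-state targets no assumption on the source is needed.

**Theorem 2.** *Let $\mathcal M$ be a non-constant pure-state cq-channel. The rate at which a quantum channel exactly simulates $\mathcal M$ depends only on its Kraus operator space $K$, and equals*
$$R(K\to\mathcal M)=\inf_\pi\ \sup_{n,S}\ \inf_s\frac{J_s(K^{\otimes n},S)}{n\,I_s(\mathcal M,\pi)},\tag{3}$$
*where $\pi$ ranges over the input distributions on whose support $\mathcal M$ is non-constant. If $K$ is a cq-graph, then*
$$R(K\to\mathcal M)=\inf_\mu\frac{F_\mu(K)}{F_\mu(\mathcal M)}.\tag{4}$$

A noiseless source in Theorem 1 gives back the asymptotic simulation cost of [3], and a noiseless target in (4) gives back the capacity $\log\mathsf A(K)$. Both theorems are proved in Section IV. There we also show that point masses do not suffice in (4), so the balance assumption in Theorem 1 cannot be dropped.

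The achievability parts come from a general bound, proved in Section III.

**Theorem 3.** *For every non-commutative bipartite graph $K$, input state $S$ and non-constant quantum channel $\mathcal M$,*
$$R(K\to\mathcal M)\ge\inf_s \frac{J_s(K,S)}{I_s(\mathcal M)}.$$

Section V derives the operational interpretations, and Section VI lists open problems.

## II. Rényi quantities of non-commutative bipartite graphs

### A. Conventions and standard facts

A no-signalling correlation is a channel with input $A'$ and output $A$ for Alice, and input $B$ and output $B'$ for Bob. Each party's marginal output is independent of the other's input. Inserting a channel from $A$ to $B$ gives a channel from $A'$ to $B'$, in a way that is linear and preserves complete positivity [3, Section II]. Such protocols can be run in parallel and nested.

We use three facts about $D_s$.

**(F1)** It is additive, non-increasing in $s$ and jointly quasi-convex, and it obeys data processing [13].

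**(F2)** The quantity $\inf_\gamma D_s(\omega_{R'B'}\|\omega_{R'}\otimes\gamma)$ is additive on tensor products of states $\omega$ [14].

**(F3)** The infimum and maximum in (2) can be exchanged.

To see (F3) for $1<\alpha<\infty$, note that $2^{(\alpha-1)D_s}$ is convex in $\gamma$. It is concave in $\phi_{A'}$, by data processing on a flagged purification of a mixture. Sion's minimax theorem therefore applies. For $\alpha<1$ convexity and concavity are exchanged, and for $\alpha=1$ one uses $D_0$ itself. For $\alpha=\infty$ a maximally entangled $\phi$ is always optimal.

By (F1), a cq-channel $y\mapsto\omega_y$ has $I_s(\mathcal M)=\inf_\gamma\max_yD_s(\omega_y\|\gamma)$. For non-constant $\mathcal M$ we have $I_s(\mathcal M)\ge I_1(\mathcal M)>0$.

The link between $D_s$ and $Z_s$ is the following identity (cf. [10]):
$$\min_{\rho=P\rho P}D_s(\rho\|\sigma)=-\log Z_s(P,\sigma).\tag{5}$$
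Indeed, with $Y=P\sigma^sP$, the operators $\sigma^{s/2}\rho\sigma^{s/2}$ and $Y^{1/2}\rho Y^{1/2}$ have the same nonzero spectrum. Apply Hölder's inequality to $Y^{1/2}\rho Y^{1/2}$ if $s>0$, and to $\rho=Y^{-1/2}(Y^{1/2}\rho Y^{1/2})Y^{-1/2}$ if $s<0$. Equality holds at $\rho\propto Y^{1/s}$. The case $s=0$ is the Gibbs variational principle.

By (5) and (F1), $Z_s(P,\cdot)$ is quasi-concave. It is also positive and homogeneous of degree one, hence concave and monotone. The minimax theorem then gives
$$I_s(K)=\inf_\sigma\max_x\log\frac1{Z_s(P_x,\sigma)}.$$

Replacing $\sigma$ by $(1-\epsilon)\sigma+\epsilon 1/|B|$ lowers $Z_s$ by at most a factor $1-\epsilon$, uniformly in $s$. So the optimizations over $\sigma$ are uniform limits of optimizations over compact sets of positive definite states. Consequently $J_s(K,S)$ is continuous in $s$, and $I_s(K,\tau)$ is jointly continuous in $(s,\tau)$. Both are non-increasing in $s$. Allowing singular $\sigma$, through (5), changes neither.

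For a cq-graph and a diagonal input state $\tau$,
$$Z_s(P_\tau,\tau\otimes\sigma)=\sum_x\tau_xZ_s(P_x,\sigma).\tag{6}$$

### B. Stationarity and type classes

Optimality conditions for Rényi quantities often persist under tensor powers [14, 15]. We use a logarithmic barrier to avoid singular optimizers.

**Lemma 4.** *Let $F(\sigma)=\Psi(\sigma^p)$, where $p\neq0$ and $\Psi$ is smooth on positive definite matrices. Suppose that $F$ is bounded above on states and that $F(c\sigma)=F(\sigma)+k\ln c$. Then for every $\epsilon>0$ there is a state $\sigma>0$ such that $G=\nabla\Psi(\sigma^p)$ commutes with $\sigma$ and*
$$p\,\sigma^{p-1}G\le(k+\epsilon)1.$$

**Proof.** In dimension $d$, the function $F+\frac\epsilon d\ln\det$ attains its maximum over states at some $\sigma>0$. There $\nabla F+\frac\epsilon d\sigma^{-1}=\lambda1$, and taking the trace against $\sigma$ gives $\lambda=k+\epsilon$.

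Work in an eigenbasis of $\sigma$, with eigenvalues $c_i$. If $c_i\ne c_j$, then
$$0=(\nabla F)_{ij}=G_{ij}\,\frac{c_i^p-c_j^p}{c_i-c_j}.$$
So $G$ commutes with $\sigma$, and $\nabla F=p\sigma^{p-1}G$. ∎

**Lemma 5.** *Let $K$ be a cq-graph, $\tau$ a type of length $m$, and $u$ the uniform distribution on its type class. For all $s$,*
$$J_s(K^{\otimes m},u)\ge mI_s(K,\tau)-|X|\log(m+1).$$

**Proof.** By continuity assume $s\ne0$. Apply Lemma 4 to $\sum_x\tau_x\ln Z_s(P_x,\sigma)$. This gives a state $\sigma$ commuting with
$$H=\sum_x\tau_x\frac{(P_x\sigma^sP_x)^{1/s-1}}{Z_s(P_x,\sigma)},$$
such that $\sigma^{s-1}H\le1+\epsilon$. The function
$$L(\sigma')=\sum_{x\in X^m}\tau^{\otimes m}(x)\frac{Z_s(P_x,\sigma')}{Z_s(P_x,\sigma^{\otimes m})}$$
is concave and homogeneous of degree one. Its gradient at $\sigma^{\otimes m}$ is $(\sigma^{s-1}H)^{\otimes m}$. Hence $L\le(1+\epsilon)^m$ on states.

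On the type class we have $\tau^{\otimes m}\ge(m+1)^{-|X|}u$ and $Z_s(P_x,\sigma^{\otimes m})\le2^{-mI_s(K,\tau)}$. Now use (6) and let $\epsilon\to0$. ∎

## III. Exact simulation from Rényi inequalities

We want a channel that acts as $\mathcal M^{\otimes n}$ whenever an auxiliary input lies in the support $P_S^{\otimes n}$. It must also be dominated by twice a constant channel when the reference half of that input is uncorrelated with Bob's half. We will assemble its dilation from approximations at many scales, arranged so that their errors cancel exactly.

### A. Weighted isometries and their profiles

The source and the target each supply an isometry $O$, together with a norm $N$ on the operators that have the same domain and codomain as $O^{\otimes n}$.

- **Source.** $O$ is the inclusion of the range of $P_S$ into $R\otimes B$, and
$$N(U)^2=\|\operatorname{Tr}_{R^n}[(S^{\otimes n}\otimes1)UU^\dagger]\|.$$

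- **Target.** $O=V:A'\to B'\otimes E$ is a minimal Stinespring isometry of $\mathcal M$, and
$$N(U)^2=\min\{\operatorname{Tr}T:\ \operatorname{Tr}_{E^n}U(\cdot)U^\dagger\le_{\rm CP}\operatorname{Tr}(\cdot)\,T\}.$$

Here $\|\cdot\|$ is the operator norm, and $\le_{\rm CP}$ means that the difference is completely positive. The triangle inequality for $N$ follows from
$$\Big(\sum_kU_k\Big)(\cdot)\Big(\sum_kU_k\Big)^\dagger\le_{\rm CP}\sum_kp_k^{-1}U_k(\cdot)U_k^\dagger,\tag{7}$$
which holds for every positive probability vector $p$. In both cases
$$N(U\otimes U')\le N(U)N(U'),\qquad N(UG)\le N(U)\|G\|.$$

We call $(O,N)$ a *weighted isometry*. We call $U$ a *section* if $(O^{\otimes n})^\dagger U=1$.

A bounded function $w$ on $[-1,1]\setminus\{0\}$ is a *profile* of $(O,N)$ if the following holds for some constant $d$. For all $t$ and $n$, there are a decomposition $O^{\otimes n}=\sum_kO_k$ with at most $(n+1)^d$ terms and numbers $g_k>0$ such that
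$$\sum_kg_kO_k\ \text{is a section},\qquad\|O_k\|^2\le\frac1{g_k},\qquad N(O_k)^2\le2^{nw(t)}g_k^{1/t-1}.\tag{8}$$

**Lemma 6.** *For every $\eta>0$, the source has the profile $-J_t(K,S)+\eta$, and the target has the profile $I_{-t}(\mathcal M)+\eta$.*

**Proof.** In each case we obtain an operator inequality with a constant $\kappa$. It persists under tensor powers, with $\kappa^n$ in place of $\kappa$, so we suppress $n$. We then cut $O$ along eigenspaces. A tensor power has only polynomially many of these, with a degree independent of $t$.

*Source.* Put $s=t$ and apply Lemma 4 to $\ln Z_s(P_S,S\otimes\sigma)$. With $Y=O^\dagger(S\otimes\sigma)^sO$ and $\kappa=2^{-J_s(K,S)+\eta}$, it gives
$$\operatorname{Tr}_R[(S^s\otimes1)OY^{1/s-1}O^\dagger]\le\kappa\,\sigma^{1-s}.\tag{9}$$
Let $\Pi_a,\Pi_c,\Pi_e$ be the eigenprojections of $S,\sigma,Y$ for the eigenvalues $a,c,e$. For $k=(a,c,e)$ set
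$$O_k=(\Pi_a\otimes\Pi_c)O\Pi_e,\qquad g_k=(ac)^s/e .$$
Then $\sum g_kO_k=(S\otimes\sigma)^sOY^{-1}$ is a section. The inequality $Y\ge(ac)^sO^\dagger(\Pi_a\otimes\Pi_c)O$ gives $\|O_k\|^2\le1/g_k$.

The left side of (9) is a sum of positive terms indexed by $(a,e)$. Keeping one term and compressing by $\Pi_c$ gives
$$N(O_k)^2=a\|\operatorname{Tr}_RO_kO_k^\dagger\|\le\kappa(ac)^{1-s}e^{1-1/s}=\kappa g_k^{1/s-1}.$$

*Target.* For $t=1$ use the single term $V^{\otimes n}$ with $g=1$, since $N(V)^2=\Sigma(\mathcal M)$.

Otherwise put $s=-t$ and $\alpha=1/(1+s)$. Choose $\gamma>0$ attaining (2) to within $\eta/2$, and let
$$\Phi(X)=\operatorname{Tr}_{B'}[(\gamma^s\otimes1)VXV^\dagger].$$
By minimality of $V$, $\Phi(X)>0$ whenever $X>0$. The two marginals of a vector have the same nonzero spectrum, so the divergence in (2) equals
$$\frac1{\alpha-1}\log Q(\rho),\qquad Q(\rho)=\operatorname{Tr}\Phi(\rho^{1/\alpha})^\alpha,\qquad \rho=\phi_{A'}.$$

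Apply Lemma 4 to $\frac1{\alpha-1}\ln Q$, with $p=1/\alpha$ and $k=1/(\alpha-1)$. For the resulting state $\rho$, put
$$X=\rho^{1/\alpha},\qquad Y=\Phi(X),\qquad\Gamma=V^\dagger(\gamma^s\otimes Y^{\alpha-1})V.$$
Then $\Gamma$ commutes with $X$, and
$$\frac{X^{1-\alpha}\Gamma}{(\alpha-1)Q(\rho)}\le\frac1{\alpha-1}+\epsilon .$$
For small $\epsilon$, and for either sign of $\alpha-1$, this implies $\Gamma^{1/(\alpha-1)}\le\kappa X$ with $\kappa=2^{I_s(\mathcal M)+\eta}$. Hence
$$\Phi(\Gamma^{1/(\alpha-1)})\le\kappa Y.\tag{10}$$

Now let $\Pi_a,\Pi_c,\Pi_e$ be the eigenprojections of $\Gamma,\gamma,Y$, and set
$$O_k=(\Pi_c\otimes\Pi_e)V\Pi_a,\qquad g_k=c^se^{\alpha-1}/a.$$
As before, $\sum g_kO_k=(\gamma^s\otimes Y^{\alpha-1})V\Gamma^{-1}$ is a section and $\|O_k\|^2\le1/g_k$. Keeping one term of (10) and compressing by $\Pi_e$ gives
$$\|\operatorname{Tr}_{B'}O_kO_k^\dagger\|\le\kappa e\,c^{-s}a^{-1/(\alpha-1)}.$$
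The left side is also the norm of the Choi matrix of $\operatorname{Tr}_EO_k(\cdot)O_k^\dagger$. That matrix is supported in $1\otimes\Pi_c\le1\otimes\gamma/c$. Therefore
$$N(O_k)^2\le\kappa e\,c^{-1-s}a^{-1/(\alpha-1)}=\kappa g_k^{1/(\alpha-1)},$$
and $1/(\alpha-1)=1/t-1$. ∎

### B. Sections at every scale

Given a profile $w$, define $w^\sharp(-\infty)=w(1)$ and
$$w^\sharp(\beta)=\begin{cases}\inf_{0<t\le1}\,[w(t)-(1/t-1)\beta],&\beta<0,\\[2pt] \sup_{-1\le t<0}\,[w(t)+(1/t+1)\beta],&\beta>0.\end{cases}$$

**Proposition 7.** *For each nonzero $\beta\in[-\infty,\infty)$ there are sections $U^{(n)}$ with*
$$\|U^{(n)}-O^{\otimes n}\|^2\le2^{n\beta+o(n)},\qquad N(U^{(n)})^2\le2^{nw^\sharp(\beta)+o(n)}.$$

**Proof.** For $\beta=-\infty$ take $O^{\otimes n}$ itself and use (8) at $t=1$. In the other cases it suffices, by a diagonal argument, to approach both exponents arbitrarily closely.

*Case $\beta<0$.* Fix $t\in(0,1]$, and let $U'$ be the sum of the $O_k$ with $g_k\le2^{-n\beta}$. By (8),
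$$\|U'-O^{\otimes n}\|\le(n+1)^d2^{n\beta/2},\qquad N(U')^2\le(n+1)^{2d}2^{n[w(t)-(1/t-1)\beta]}.$$
For large $n$, the operator $U'((O^{\otimes n})^\dagger U')^{-1}$ is a section. It obeys the same bounds up to constant factors.

*Case $\beta>0$.* We choose $t$ adaptively, one block at a time, using a quadratic potential as in Blackwell's approachability argument [16].

Write $\lambda=w^\sharp(\beta)$ and fix a block length $m$. For $\theta\ge0$, use (8) at $t=-1/(1+\theta)$. It gives a section $\sum_kU_k$ on $m$ copies, with $U_k=g_kO_k$, such that
$$N(U_k)^2\|U_k\|^{2\theta}\le2^{m(\lambda+\theta\beta)}.\tag{11}$$
Discard zero terms. Choose $\theta_0>0$ with $\lambda+\theta_0\beta\ge\log N(O)^2$. For $\theta\ge\theta_0$ use instead the one-term section $O^{\otimes m}$, which also satisfies (11).

Put $\xi_k=\max\{\log\|U_k\|^2-m\beta,\,-C\}$. We claim that for a sufficiently large $C\ge m\beta$, independent of $\theta$,
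$$|\xi_k|\le C,\qquad N(U_k)^2\le2^{m\lambda-\theta\xi_k}.\tag{12}$$
This follows because $N$ and $\|\cdot\|$ are equivalent norms on $m$ copies. If $\xi_k>0$, then (11) gives $N(U_k)^2\le2^{m\lambda}$, which bounds $\|U_k\|$. If $\xi_k=-C$, then $\|U_k\|$ is so small that $N(U_k)^2\le2^{m\lambda}$. If $\xi_k>-C$, the second inequality in (12) is just (11).

Now build a tree of depth $\ell$, starting from $z_0=0$. At a node with value $z_{i-1}$, take the decomposition for
$$\theta_i=\max\{z_{i-1},0\}/\sqrt\ell.$$
The node has one child for each term $U_k$, with value $z_i=z_{i-1}+\xi_k$. Let $U$ be the sum, over all paths from the root to a leaf, of the tensor product of the terms along the path. Induction from the leaves shows that $U$ is a section.

Consider one path. The value decreases whenever it is at least $\theta_0\sqrt\ell$, so $z_\ell\le\theta_0\sqrt\ell+C$. Writing $z_+=\max\{z,0\}$, we have
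$$(z+\xi)_+^2\le z_+^2+2z_+\xi+\xi^2.$$
Summing along the path gives $\sum_i\theta_i(z_i-z_{i-1})\ge-C^2\sqrt\ell/2$.

There are at most $(m+1)^{d\ell}$ paths. Therefore
$$\|U\|^2\le(m+1)^{2d\ell}\,2^{\ell m\beta+\theta_0\sqrt\ell+C},\qquad N(U)^2\le(m+1)^{2d\ell}\,2^{\ell m\lambda+C^2\sqrt\ell/2}.$$
Pad with fewer than $m$ copies of $O$ to reach any length $n$, and use $\|U-O^{\otimes n}\|\le\|U\|+1$. Letting $\ell\to\infty$ and then $m\to\infty$ proves the claim. ∎

### C. Construction of the no-signalling correlation

We now combine sections of the source and of the target at opposite scales. This step was suggested by the construction of operators bounded in two norms at once in interpolation theory, as in [17]. No result of that theory is used.

**Proof of Theorem 3.** Let $r_0$ be the claimed bound. We may assume $r_0>0$, so that $J_1(K,S)>0$.

*Step 1: reductions.* By [3, Theorem 25], the zero-error capacity $C_{0,\rm NS}(K)$ is positive unless, for some unit vector $v$, the space $K$ contains every operator of the form $|v\rangle\langle a|$. In that case $R\otimes v$ would lie in the range of $P_S$, forcing $J_1(K,S)=0$. So $C_{0,\rm NS}(K)>0$, and one noiseless bit costs a constant number of channel uses.

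Take positive integers $a,b$ with $b/a<r_0$. For all $s$,
$$aJ_s(K,S)-bI_s(\mathcal M)\ge(a-b/r_0)J_1(K,S)>0.$$
Treat $a$ copies of the source as one, and likewise $b$ copies of the target. This multiplies their profiles by $a$ and $b$. By Lemma 6, there are a continuous non-increasing function $f$ on $[-1,1]$ and a number $\delta>0$ such that

- the source has the profile $-f(t)$;
- the target has the profile $f(-t)-\delta$.

It suffices to simulate $n$ targets by $n$ sources and one bit, for all large $n$. From now on $O,V,P,S$ denote $n$-th tensor powers, $O$ is the source isometry, and $P=OO^\dagger$.

*Step 2: matching the scales.* Define $h(-\infty)=f(1)$, $h(0)=f(0)$, $h(\infty)=f(-1)$, and
$$h(\beta)=\begin{cases}\sup_{0<s\le1}[f(s)+(1/s-1)\beta],&\beta<0,\\[2pt]\inf_{-1\le s<0}[f(s)-(1/s+1)\beta],&\beta>0.\end{cases}$$
This function is non-decreasing and continuous on $[-\infty,\infty]$. Indeed, it is finite and convex on $(-\infty,0)$, and finite and concave on $(0,\infty)$. Its limits at $0$ and $\pm\infty$ follow from the continuity and monotonicity of $f$.

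The source has $w^\sharp(\beta)=-h(\beta)$. The target has $w^\sharp(-\beta)=h(\beta)-\delta$.

Choose $-\infty=\beta_0<\beta_1<\dots<\beta_\nu<\beta_{\nu+1}=\infty$ and $\eta>0$, with all $\beta_j$ and $\beta_j+\eta$ nonzero, such that
$$h(\beta_{j+1}+\eta)-h(\beta_j)\le\delta/2\qquad(0\le j\le\nu).$$
For $0\le j\le\nu$, Proposition 7 supplies a source section $L_j$ at scale $\beta_j$ and a target section $U_j$ at scale $-(\beta_{j+1}+\eta)$. In particular $L_0=O$ and $U_\nu=V$. For $i\in\{j,j+1\}$ with $i\le\nu$,
$$\|U_j-V\|^2\|L_i-O\|^2\le2^{-n\eta+o(n)},\qquad N(U_j)^2N(L_i)^2\le2^{-n\delta/2+o(n)}.\tag{13}$$

*Step 3: a contraction.* Define
$$W=\sum_{j=0}^{\nu}U_j\otimes L_j^\dagger-\sum_{j=0}^{\nu-1}U_j\otimes L_{j+1}^\dagger .$$
Since $L_i^\dagger O=1$ and $V^\dagger U_j=1$, the sums telescope in two ways:
$$W(1\otimes O)=V\otimes1,\qquad(V^\dagger\otimes1)W=1\otimes O^\dagger.\tag{14}$$

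Let $\Delta=W-V\otimes O^\dagger$. It is given by the same sums as $W$, with $U_j$ replaced by $U_j-V$ and $L_i$ by $L_i-O$, because the linear terms cancel. So $\|\Delta\|\le1$ for large $n$, by (13).

By (14), $\Delta(1\otimes P)=0$ and $(V^\dagger\otimes1)\Delta=0$. Hence
$$W^\dagger W=1\otimes P+\Delta^\dagger\Delta\le1.$$

*Step 4: a channel.* Let $\mathcal T_0$ be the map from $A'RB$ to $B'$ that applies $W$ and discards everything except $B'$. Fix the state of $R$ to be $S$. A single term $U\otimes L^\dagger$ then gives the map
$$X_{A'}\otimes X_B\mapsto\operatorname{Tr}_E(UX_{A'}U^\dagger)\,\operatorname{Tr}[LL^\dagger(S\otimes X_B)].$$
In the order $\le_{\rm CP}$, this is at most $N(U)^2N(L)^2$ times a constant channel. There are $2\nu+1$ terms. So by (7) and (13), for large $n$ there is a state $\gamma$ with
$$\mathcal T_0(\cdot\otimes S\otimes\cdot)\le_{\rm CP}\mathcal C:=\operatorname{Tr}(\cdot)\gamma .$$

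The map $\mathcal T=\mathcal T_0+\operatorname{Tr}[(1-W^\dagger W)\,\cdot\,]\gamma$ is a channel. The map
$$\mathcal T'=2\mathcal C-\mathcal T(\cdot\otimes S\otimes\cdot)$$
is then a channel from $A'B$ to $B'$. By (14),
$$\mathcal T(X\otimes\rho)=\mathcal M^{\otimes n}(X)\quad\text{for every state }\rho=P\rho P.\tag{15}$$

*Step 5: the correlation.* The correlation prepares $\phi_S$ and a uniformly random bit, and outputs $A$ and the bit to Alice. It takes $A'$ from Alice, and takes $B$ and a bit from Bob. If the two bits agree, it applies $\mathcal T$ to $A'RB$. Otherwise it discards $R$ and applies $\mathcal T'$ to $A'B$. The result goes to Bob.

Alice's marginal output is a fixed state. Bob's marginal is
$$\tfrac12\mathcal T(\cdot\otimes S\otimes\cdot)+\tfrac12\mathcal T'=\mathcal C.$$
So neither party can signal.

Finally, let Alice send $A$ through the source and her bit through the noiseless channel. The bits then agree, and $RB$ is in a state supported in $P$ and uncorrelated with $A'$. By (15), the resulting channel is $\mathcal M^{\otimes n}$. ∎

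## IV. Asymptotic simulation rates

### A. Balanced cq-graphs as sources

Theorem 1 is the case of the next proposition in which one $\tau$ is optimal for every $s$.

**Proposition 8.** *For every cq-graph $K$, distribution $\tau$ and non-constant quantum channel $\mathcal M$,*
$$\inf_s\frac{I_s(K,\tau)}{I_s(\mathcal M)}\le R(K\to\mathcal M)\le\inf_s\frac{I_s(K)}{I_s(\mathcal M)}.$$

**Proof.** For the lower bound, apply Theorem 3 to $K^{\otimes m}$ and use Lemma 5 with types tending to $\tau$. The error terms vanish uniformly in $s$, because $I_s(\mathcal M)\ge I_1(\mathcal M)>0$.

For the upper bound, suppose that $n$ uses of $K$ simulate $\mathcal M^{\otimes m}$. Feed Alice's side with $\phi^{\otimes m}$, and measure her output to obtain $x\in X^n$. Since Bob cannot signal, the outcome $x$ has a fixed probability $t_x$. Conditioned on $x$, the correlation is a channel $\mathcal T_x$ from $B^n$ to $R'^mB'^m$. Since Alice cannot signal,
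$$\sum_xt_x\mathcal T_x=\phi_{R'}^{\otimes m}\otimes\Lambda$$
for some channel $\Lambda$.

Fix $s$ and $\sigma$. Take as the source the cq-channel whose outputs attain (5), and let $\rho_x$ be its output on the string $x$. Then $\sum_xt_x\mathcal T_x(\rho_x)=\omega^{\otimes m}$, where $\omega=(\mathrm{id}\otimes\mathcal M)\phi$. By (F1),
$$D_s\big(\omega^{\otimes m}\|\phi_{R'}^{\otimes m}\otimes\Lambda(\sigma^{\otimes n})\big)\le\max_xD_s(\rho_x\|\sigma^{\otimes n})=n\max_{x\in X}\log\frac1{Z_s(P_x,\sigma)}.$$
Now use (F2), optimize over $\phi$ and $\sigma$, and use (F3). This gives $mI_s(\mathcal M)\le nI_s(K)$. ∎

### B. Pure-state channels as targets

**Proof of Theorem 2.** Write $\mathcal M:y\mapsto\omega_y$, with $y\in\mathcal Y$.

*Dependence on $K$ only.* We may assume that the correlation dephases Alice's input. If $K(\mathcal N')<K(\mathcal N)$, then $\mathcal N'\le_{\rm CP}c\mathcal N$ for some $c$. So a simulation designed for $\mathcal N$, when run on $\mathcal N'$, outputs a state bounded by a multiple of the required pure state. It therefore outputs that state.

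*Converse in (3).* Suppose that $n$ uses of $K$ simulate $\mathcal M^{\otimes m}$. Let $u$ be uniform on the class of a type $\pi$ of length $m$. Give Alice an input $y\sim u$, and append a copy of $y$ to Bob's output.

Bob still cannot signal to Alice. By [18], quoted as [3, Proposition 10], such a map first produces Alice's output and a memory, and then processes the memory together with Bob's input. After purifying, it therefore prepares some $\phi_S$ and applies a channel $\mathcal T$ to $RB^n$. Since the original correlation does not let Alice signal,
$$\mathcal T(S\otimes\sigma)=u\otimes\Lambda(\sigma)$$
for some channel $\Lambda$.

A source with Kraus space exactly $K$ produces a state with support $P_S$, and $\mathcal T$ maps this state to $\sum_yu(y)|y\rangle\langle y|\otimes\omega_y$. So $\mathcal T$ maps every state supported in $P_S$ into the range of $\sum_y|y\rangle\langle y|\otimes\omega_y$, where $y$ runs over the type class. Data processing, (5) and Lemma 5 now give
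$$J_s(K^{\otimes n},S)\ge J_s(\mathcal M^{\otimes m},u)\ge mI_s(\mathcal M,\pi)-|\mathcal Y|\log(m+1).\tag{16}$$
The same $S$ serves for every $s$. Letting the types tend to any given $\pi$ proves "$\le$" in (3).

*Achievability in (3).* Let $r>0$ be smaller than the right side of (3). As in Step 1 above, $C_{0,\rm NS}(K)>0$.

Fix $m$, and let $\mathcal M_\pi$ be the restriction of $\mathcal M^{\otimes m}$ to inputs of type $\pi$. Taking product states $\gamma$ shows that $I_s(\mathcal M_\pi)\le mI_s(\mathcal M,\pi)$. If $\mathcal M_\pi$ is constant, it needs no communication. Otherwise Theorem 3, applied to powers of $K$, gives $R(K\to\mathcal M_\pi)\ge r/m$.

To simulate $k$ blocks of length $m$, Alice announces the type of each block. This takes at most
$$k|\mathcal Y|\log(m+1)/C_{0,\rm NS}(K)+o(k)$$
channel uses. The blocks of each type are then simulated together, at a total of at most $km/r+o(k)$ uses. Letting $k\to\infty$ and then $m\to\infty$ gives the rate $r$.

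*Formula (4).* Let $K$ be a cq-graph. In the converse we may dephase Alice's output, so that $S$ is diagonal. Let $\tau$ be the average of its $n$ one-letter marginals. Using (6) with product states $\sigma^{\otimes n}$, and Jensen's inequality, we get
$$J_s(K^{\otimes n},S)\le nI_s(K,\tau)\quad\text{for all }s.$$
In the achievability proof we may use Proposition 8 in place of Theorem 3. Hence $R(K\to\mathcal M)\ge r$ if and only if
$$\max_\tau\min_s\,[I_s(K,\tau)-rI_s(\mathcal M,\pi)]\ge0\quad\text{for every }\pi.$$

Replace the minimum over $s$ by a minimum over $\mu$ of the integral. The resulting expression is concave and continuous in $\tau$, and affine and weakly continuous in $\mu$. By Sion's theorem, the condition becomes
$$F_\mu(K)\ge r\int I_s(\mathcal M,\pi)\,d\mu(s)\quad\text{for all }\mu\text{ and }\pi.$$
Maximizing over $\pi$ gives (4). ∎

Averaging monotones at a fixed input distribution before maximizing, as in $F_\mu$, is a device that Vrana [19] used for graph parameters.

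### C. Example: phase channels

For a distribution $p$ on $\mathbb Z_d$, let $\mathcal N_p$ have the outputs
$$|\psi_x\rangle=\sum_j\sqrt{p_j}\,e^{2\pi ijx/d}|j\rangle,\qquad x\in\mathbb Z_d.$$
By symmetry and convexity we may take $\sigma$ diagonal. Maximizing $(\sum_jp_j\sigma_j^s)^{1/s}$ then gives a Rényi entropy:
$$I_s(\mathcal N_p)=H_{1/(1-s)}(p).$$
So for every $q$ that is not a point mass, Theorem 1 yields
$$R(\mathcal N_p\to\mathcal N_q)=\min_{1/2\le\alpha\le\infty}\frac{H_\alpha(p)}{H_\alpha(q)}.$$
The route through noiseless bits achieves only $H_\infty(p)/H_{1/2}(q)$. For $d=2$ these are the two-state channels of [3].

We next show that point masses do not suffice in (4). Take the target $\mathcal N_q$ with $q=(3/4,1/4)$. The function $e(s)=I_s(\mathcal N_q)$ is continuous and strictly decreasing, and $e(-1)<2e(0)$. Fix $s_0>0$ so small that
$$e(s_0)+e(-1)>2e(-s_0).$$

Let $p$ have one entry $1/2$ and $d^2$ entries $1/(2d^2)$. As $d\to\infty$, the quantity $I_s(\mathcal N_p)$ stays bounded for fixed $s>0$, and equals $2\log d+O(1)$ for fixed $s<0$.

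Let $K$ be the direct sum of $\mathcal N_p$ and a noiseless channel with $d$ symbols. We may take $\sigma$ block diagonal, and optimizing the weights of the two blocks gives
$$F_\mu(K)=\log\big(d+2^{\int I_s(\mathcal N_p)\,d\mu(s)}\big).$$
Considering $s\ge-s_0$ and $s\le-s_0$ separately shows that, for large $d$, every point mass gives a ratio of at least $\log d/e(-s_0)$. The measure $\mu=\frac12(\delta_{s_0}+\delta_{-1})$ gives
$$\frac{2\log d+O(1)}{e(s_0)+e(-1)},$$
which is strictly smaller for large $d$.

## V. Operational interpretations of $C_{\min E}$ and the Rényi–Lovász numbers

The middle term of (1) is a small-error capacity, yet it also answers a zero-error question. Fix $0<p<1$, and let $\mathcal E_d$ be the classical erasure channel with $d$ inputs and erasure probability $p$.

**Corollary 9.** *For every cq-graph $K$,*
$$\lim_{d\to\infty}R(K\to\mathcal E_d)\log d=C_{\min E}(K).$$

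By way of noiseless bits, the limit would be only $\log\mathsf A(K)$.

**Proof.** We have
$$I_s(\mathcal E_d)=-\tfrac1s\log\big(p+(1-p)d^{-s}\big)\le\log d.$$
Fix $s_0>0$. Since $I_{-s_0}(\mathcal E_d)=\log d-O(1)$, Proposition 8 bounds the upper limit by $I_{-s_0}(K)$.

If the ranges of the $P_x$ share a nonzero vector, then $I_0(K)=0$ and no lower bound is needed. Otherwise $I_1(K,\tau)>0$ for every $\tau$ of full support. On $s\ge s_0$, the quantities $I_s(\mathcal E_d)$ stay bounded as $d$ grows. So Proposition 8 bounds the lower limit by $I_{s_0}(K,\tau)$.

Let $s_0\to0$ and optimize over $\tau$. ∎

For a graph $G$, Mghirbi and Douglas [10] define the Rényi–Lovász numbers by
$$\log\vartheta_{1-s}(G)=\inf_KI_s(K).$$
Here $K$ ranges over the cq-graphs compatible with $G$, meaning that $P_xP_{x'}=0$ for distinct non-adjacent vertices. They include $\vartheta_0=\vartheta$, $\vartheta_1=2^{C_{\min}}$ and $\vartheta_2=\Sigma$. For vertex-transitive graphs, this family determines the simulation rate that the confusability graph alone guarantees.

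**Corollary 10.** *For a vertex-transitive graph $G$ and any non-constant quantum channel $\mathcal M$,*
$$\inf_{K\text{ compatible with }G}R(K\to\mathcal M)=\inf_s\frac{\log\vartheta_{1-s}(G)}{I_s(\mathcal M)}.$$

When $\mathcal M$ is a noiseless bit, the right side is $\log\vartheta(G)$, in agreement with [3, Theorem 5].

**Proof.** The inequality "$\le$" follows from Proposition 8.

For "$\ge$", take a compatible $K$ and a state $\sigma>0$. Form the direct sums over the automorphisms $g$ of $G$:
$$P'_x=\bigoplus_gP_{g(x)},\qquad\sigma'=\bigoplus_g\frac{\sigma}{|\operatorname{Aut}G|}.$$
The family $(P'_x)$ is compatible with $G$. By transitivity, each $Z_s(P'_x,\sigma')$ equals the average of $Z_s(P_v,\sigma)$ over all vertices $v$. So (6) gives $J_s(K,u)\ge\log\vartheta_{1-s}(G)$ for the uniform distribution $u$. Now apply Theorem 3. ∎

## VI. Conclusion and open problems

The zero-error capacity and the simulation cost of a cq-graph are the endpoints of a curve of Rényi capacities. For balanced cq-graphs, this curve determines the exact rate of simulating every quantum channel. For pure-state targets, the rate is determined for every source, by a single-letter formula when the source is cq.

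Three cases remain open.

1. For an unbalanced cq-graph and a general target, we have only the bounds of Proposition 8. Alice may then split the target into an instrument and choose her input type according to its outcome.
2. For sources with quantum inputs, formula (3) is regularized, and for general targets we have only the lower bound of Theorem 3.
3. A protocol that knows the actual mixed output states of the source, and not only their supports, can do better on mixed targets. Our results do not determine that rate.
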